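# One Jacobi sweep per iteration suffices: proximal algorithms for matrix optimization by unbiased diagonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal algorithms for matrix optimization usually compute an eigenvalue or singular value decomposition at every iteration. Fawzi and Goulbourne observed that about one warm-started sweep of Jacobi's method can replace this decomposition in practice. Their guarantees require the accuracy of the decomposition to increase along the run, and do not bound the number of sweeps.

We prove that one sweep per iteration is enough, for every convex spectral function and with no assumption on eigenvalue gaps or ranks. The key is an exact identity. Scale the off-diagonal entries of a matrix by about $1.58$, perform one sweep with random pivots, and discard what remains off the diagonal. The result is an *exact* eigendecomposition of an *unbiased* estimate of the matrix. With this routine an accelerated proximal gradient method has the optimal rate $O(1/k^2)$, and the optimal linear rate under strong convexity, using fewer than $k+100$ sweeps in $k$ iterations. ADMM converges with one sweep per iteration, and a regularized variant has the optimal residual rate $O(1/k)$. All constants are explicit and independent of the dimension.

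## 1 Introduction

Semidefinite programming, nuclear norm minimization and sparse covariance selection all have the form

$$\min_{X}\ H(X):=F(X)+G(X), \tag{1}$$

where $X$ is a matrix, $G$ is convex, and $F$ is a convex symmetric function of the eigenvalues or singular values of $X$. Proximal algorithms evaluate $\mathrm{prox}_{tF}$ once per iteration, and this requires diagonalizing a matrix.

Fawzi and Goulbourne [FG21] proposed to do so with Jacobi's method, started from the basis of the previous iteration. They proved that stopping with off-diagonal norm $\epsilon_k$ changes the proximal point by at most $\epsilon_k$. By [EB92, SRB11], ADMM then converges if $\sum_k\epsilon_k<\infty$, and the accelerated proximal gradient method keeps its rate if $\sum_k k\epsilon_k<\infty$. Even if each sweep reduces the off-diagonal norm by a constant factor, this only gives a bound of $O(\log k)$ sweeps at iteration $k$. Yet their ADMM experiments average one sweep per iteration, and their largest experiment fixes the number of sweeps to one.

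Can a single sweep replace the decomposition, at every accuracy and however the eigenvalues cluster? We show that it can, after a small change in how the sweep is used.

**Contributions** We do not try to diagonalize the given matrix accurately. We move it to a nearby random matrix whose decomposition is known exactly, and let the optimization method continue from there.

(i) *Unbiased diagonalization* (Theorem 1). Given $Y$ and a starting basis $U$, one random sweep returns the exact decomposition of a matrix $\hat Y$ with
$$\mathbb E\hat Y=Y,\qquad \mathbb E\|\hat Y-Y\|_F^2\le 0.582\,\mathrm{off}(U^TYU)^2 .$$
Up to a factor $O(\log n)$, no routine achieves this with fewer rotations.

(ii) *Accelerated proximal gradient* (Theorem 2). Suppose $\nabla G$ is $L$-Lipschitz. With one sweep per iteration (two before the hundredth), the expected error is at most $8L\Delta/(k+1)^2$. Here $\Delta$ is $\|X_0-X^*\|_F^2$ plus an initialization term. The standard constant with exact decompositions is $2$ in place of $8$. In contrast, the truncation scheme of [FG21], run with the same random sweeps, needs $\Omega(\log k)$ sweeps per iteration to reach this rate.

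(iii) *ADMM and other splitting methods* (Theorems 3 and 4). With one sweep per iteration the iterates converge almost surely. With suitable relaxation the usual residual bound loses only a factor $1.582$. The optimal $O(1/k)$ residual rate is also attainable.

**Related work** The convergence of row-cyclic Jacobi is due to [FH60], and the classical contraction factor per sweep is exponentially close to one [HZ68]. A sweep in a parallel cyclic order can make arbitrarily little progress, already for $n=4$ [BH17]. For uniformly random pivots, the expected squared off-diagonal norm decreases at an exact geometric rate; see Detherage and Shah [DS25]. That identity is the closest precedent for Theorem 1, which determines the expectation of the residual *matrix*.

Relative-error criteria [MS13, EY18] avoid prescribed tolerance schedules, but do not by themselves bound the inner work. Logarithmic overheads have been removed from accelerated schemes whose subproblems are solved by gradient methods [CJJS22, KBB+22]. For the semidefinite cone, there are partial eigensolvers [RGN19], which benefit from low rank, and polynomial filters [KHVY25], whose degree depends on the accuracy. The methods of [MMSR22, CR23] skip proximal steps at random, but evaluate the remaining ones exactly.

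Our analysis borrows from randomized optimization. Unbiased estimates of differences, whose variance vanishes at the solution, are used in [HMR18, MGTR19]. Given Theorem 1, the proof of Theorem 3 follows the argument for random block-coordinate iterations in [CP15]. The outer scheme in Theorem 2 is that of [AT06, Tse08], and Theorem 4 uses recursive regularization [All18, CL24, LOZ23].

**Organization** Section 2 fixes notation. Section 3 presents unbiased diagonalization, and Section 4 applies it to proximal algorithms. Section 5 discusses limitations. All proofs are in the supplementary material that follows the references.

## 2 Background

Let $\mathcal M$ be either the space $\mathbf S^n$ of symmetric matrices or $\mathbb R^{m\times n}$ with $m\le n$. We use the trace inner product and write $\|\cdot\|$ for the Frobenius norm. Arithmetic is exact throughout.

**Frames** In the symmetric case a *frame* is an orthogonal matrix $U$, and $\mathcal D_U$ is the subspace of matrices $U\,\mathrm{diag}(y)U^T$. In the rectangular case a frame is a pair $U=(U_1,U_2)\in O(m)\times O(n)$, and $\mathcal D_U$ consists of the matrices $U_1\mathrm{diag}(y)U_2^T$. We write formulas in the symmetric notation, so that $U^TYU$ stands for $U_1^TYU_2$ in the rectangular case.

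Let $P_U$ be the orthogonal projection onto $\mathcal D_U$, and let $O_UY=Y-P_UY$. Then $\|O_UY\|=\mathrm{off}(U^TYU)$, the norm of the off-diagonal part of $U^TYU$.

**Spectral functions** We assume that $F(X)=f(\lambda(X))$ with $f$ invariant under permutations, or that $F(X)=f(\sigma(X))$ with $f$ invariant under signed permutations. The function $f$ is closed, proper and convex, and may take the value $+\infty$. The only special property of $F$ that we need is the following [Bec17, Chapter 7]:

$$\mathrm{prox}_{tF}\big(U\,\mathrm{diag}(y)U^T\big)=U\,\mathrm{diag}(\mathrm{prox}_{tf}(y))\,U^T. \tag{2}$$

In particular $\mathrm{prox}_{tF}$ maps $\mathcal D_U$ to itself, and on this subspace it needs no decomposition.

**Two standard inequalities** If $G:\mathcal M\to\mathbb R$ is convex with $L$-Lipschitz gradient, then [Nes03, Theorem 2.1.5]

$$G(X)\le G(X')+\langle\nabla G(X),X-X'\rangle-\tfrac1{2L}\|\nabla G(X)-\nabla G(X')\|^2 . \tag{3}$$

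A nonnegative supermartingale $(\Phi_k)_{k\ge1}$ converges almost surely, and satisfies Ville's inequality $\mathbb P(\sup_k\Phi_k\ge a)\le\mathbb E\Phi_1/a$.

## 3 Unbiased diagonalization with the Jacobi method

Our algorithms access the Jacobi method through the following interface.

**Definition 1.** *An* unbiased diagonalization *with variance factor $\nu$ is a randomized routine that takes a matrix $Y$ and a frame $U$, and returns a frame $U'$ and a vector $\hat y$, such that $\hat Y=U'\mathrm{diag}(\hat y)U'^T$ satisfies*

$$\mathbb E\hat Y=Y,\qquad \mathbb E\|\hat Y-Y\|^2\le\nu\,\|O_UY\|^2 . \tag{4}$$

We write $(\hat Y,U')=\mathsf{UD}(Y,U)$. Each call uses fresh randomness.

### 3.1 The method

A *round* of the Jacobi method takes a partition of $\{1,\dots,n\}$ and diagonalizes the corresponding diagonal blocks of the current matrix, by a block-diagonal orthogonal transformation. Blocks that are already diagonal are left alone. In the rectangular case, the block of a set $I$ has rows $I\cap\{1,\dots,m\}$ and columns $I$, and it is diagonalized by an SVD.

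We draw the partitions independently, from any distribution under which **each pair $i\ne j$ shares a block with the same probability $\delta>0$**. A *sweep* consists of $\lceil1/\delta\rceil$ rounds.

The main example is to choose uniformly among the rounds of the round-robin schedule [BL85]. Then $\delta=1/(n-1)$ for even $n$, and $\delta=1/n$ for odd $n$. A sweep solves $n(n-1)/2$ problems of size $2\times2$, with the same parallelism as an ordinary cyclic sweep. One may also choose a single uniformly random pair in each round.

---

**Algorithm 1:** Unbiased diagonalization of $Y$ from the frame $U$, with $r$ rounds

1. Set $p=1-(1-\delta)^r$ and $B=U^TYU$.
2. Divide the off-diagonal entries of $B$ by $p$.
3. Repeat $r$ times: draw a partition, compute the transformation $Q$ of the round, and set $B\leftarrow Q^TBQ$, $U\leftarrow UQ$.
4. Return $U$ and the diagonal of $B$.

---

**Theorem 1.** *Let $W\in\mathcal M$, and let $U'$ be the frame obtained from $U$ by $r$ random rounds applied to $W$. Then*

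$$\mathbb E\,[O_{U'}W]=(1-\delta)^r\,O_UW. \tag{5}$$

*Consequently Algorithm 1 satisfies (4) with equality, for $\nu=(1-p)/p$. With $s$ sweeps, $\nu\le1/(e^s-1)$. In particular $\nu<0.582$ for one sweep and $\nu<0.16$ for two.*

The rotation angles can depend discontinuously on $W$, and the frame $U'$ need not be close to any eigenbasis. Nevertheless (5) is linear in $W$ and does not involve its spectrum. The reason is that, in the original coordinates, a round simply transfers the selected entries from $O_UW$ to $P_UW$. The angles affect only the coordinate system of the next round.

### 3.2 Variants and cost

**Library routines** The interface can also be built on an existing solver, such as row-cyclic Jacobi, used at a *fixed* relative tolerance. The construction is a form of randomized truncation, as in [RG15].

**Proposition 1.** *Suppose a solver maps $(W,U)$ to a frame $U'$ with $\|O_{U'}W\|\le\rho\|O_UW\|$. For $\rho^2<q<1$ there is an unbiased diagonalization with $\nu=(1-q)\rho^2/(q-\rho^2)$ that calls the solver $1/(1-q)$ times on average.*

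For example, $\rho=1/4$ and $q=1/6$ give $\nu=1/2$ with $1.2$ calls on average.

**Matrix multiplication time** With larger blocks, most of the work in a round is matrix multiplication. Treating the blocks recursively, as in [DLSW25], gives the following.

**Proposition 2.** *Suppose $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, where $\omega>2$. Then on $\mathbf S^n$ there is an unbiased diagonalization with $\nu\le1/8$ that uses $O(n^\omega)$ arithmetic operations and square roots.*

**A lower bound** The number of rotations in one sweep is close to the least possible.

**Proposition 3.** *Fix $\nu$. Suppose an unbiased diagonalization on $\mathbf S^n$ with variance factor $\nu$ always obtains $U'$ from $U$ by at most $T$ Givens rotations, chosen in any manner. Then $T=\Omega(n^2/\log n)$.*

## 4 Proximal algorithms with one sweep per iteration

### 4.1 Accelerated proximal gradient

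Assume that $G$ is convex with $L$-Lipschitz gradient, that $F$ is $\mu$-strongly convex for some $\mu\ge0$, and that (1) has a minimizer $X^*$. This includes strongly convex $G$, because the spectral function $\frac\mu2\|X\|^2$ can be moved from $G$ to $F$.

---

**Algorithm 2:** Accelerated proximal gradient with unbiased diagonalization

Choose $\kappa>1$, a frame $U_0$ and $X_0=Z_0\in\mathcal D_{U_0}$. Set $A_0=0$. For $k=1,2,\dots$:

1. Let $a_k>0$ solve $\kappa La_k^2=(A_{k-1}+a_k)(1+\mu A_{k-1})$. Set
$$A_k=A_{k-1}+a_k,\qquad \theta_k=a_k/A_k,\qquad t_k=a_k/(1+\mu A_{k-1}).$$
2. $V_k=(1-\theta_k)X_{k-1}+\theta_kZ_{k-1}$.
3. $(\hat Y_k,U_k)=\mathsf{UD}\big(Z_{k-1}-t_k\nabla G(V_k),\,U_{k-1}\big)$, with variance factor $\nu_k$.
4. $Z_k=\mathrm{prox}_{t_kF}(\hat Y_k)$, computed by (2).
5. $X_k=(1-\theta_k)X_{k-1}+\theta_kZ_k$.

---

**Theorem 2.** *Suppose that*

$$\nu_k\le\frac{\kappa-1}{\kappa+1}(1-\theta_k)\qquad\text{for all }k\ge2, \tag{6}$$

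*and let*
$$\Delta=\|X_0-X^*\|^2+\frac{\nu_1}{\kappa(\kappa-1)L^2}\|O_{U_0}\nabla G(X_0)\|^2 .$$
*Then for all $k\ge1$,*

$$\mathbb E\,H(X_k)-H(X^*)\le\frac{\kappa L\Delta}2\,\min\left\{\frac4{(k+1)^2},\ \Big(1+\tfrac12\sqrt{\tfrac{\mu}{\kappa L}}\Big)^{-2(k-1)}\right\}. \tag{7}$$

*For every $\eta\in(0,1)$, with probability at least $1-\eta$, the error $H(X_k)-H(X^*)$ is at most $1/\eta$ times the right-hand side of (7) for all $k$ simultaneously.*

*If $\kappa=4$ and $\mu\le L/500$, then (6) holds when Algorithm 1 is run with two sweeps for $k<100$ and with one sweep for every $k\ge100$.*

We comment on the statement.

- The restriction $\mu\le L/500$ affects only constants, since $\mu$ can always be decreased. An expected error $\epsilon$ is reached after $O(1+\sqrt{L\Delta/\epsilon})$ sweeps in total. When $\mu>0$, it is reached after $O(\sqrt{L/\mu}\,\log(2+L\Delta/\epsilon))$ sweeps. These are the orders of the optimal numbers of gradient evaluations in large dimension [Nes03].

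- No initial decomposition is needed: one may take $U_0=I$ and $X_0=0$. The second term of $\Delta$ decays exponentially in the number of sweeps spent on the first iteration.

- Every $X_k$ with $k\ge1$ lies in the domain of $F$. Constraints such as $X\succeq0$ therefore hold exactly.

The variance in step 3 is proportional to the squared off-diagonal part of the gradient. The proof shows that two nonpositive terms, which the usual analysis discards, pay for this variance.

**Plain truncation loses acceleration** The accelerated scheme in [FG21] is FISTA [BT09] with a truncated Jacobi run. It forms
$$Z=X_k+\tfrac{k-1}{k+2}(X_k-X_{k-1}),\qquad Y=Z-\nabla G(Z)/L,$$
with $X_{-1}=X_0$. It then updates the frame $U$ by running Jacobi on $Y$, and sets $X_{k+1}=\mathrm{prox}_{F/L}(P_UY)$.

**Proposition 4.** *Let $n\ge4$ be even and let $F$ be the indicator function of $\mathbf S^n_+$. Run the scheme above with $s$ random round-robin sweeps per iteration. For every $K\ge1$ there is a convex quadratic $G$ and a diagonal starting point, with $L=1$ and $\|X_0-X^*\|=1$, such that*
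$$\mathbb E\,H(X_K)-H(X^*)\ge\frac{4^{-s}}{65K}.$$

An $O(1/K^2)$ guarantee for this scheme thus requires $s\ge\log_4K-O(1)$. A constant expected contraction per iteration does not by itself preserve the rate of FISTA.

### 4.2 ADMM and other splitting methods

Let $\mathcal H=\mathcal M\times\mathcal K$ be an orthogonal product, where $\mathcal K$ is a Euclidean space, possibly trivial. Let $N:\mathcal H\to\mathcal H$ be nonexpansive, with nonempty fixed point set $\mathrm{Fix}\,N$. We have in mind maps for which evaluating $N(Y,w)$ requires a decomposition of $Y$ only.

Starting from $z_0=(Y_0,w_0)$ with $Y_0\in\mathcal D_{U_0}$, define $z_k=(Y_k,w_k)$ by

$$\begin{cases}(\tilde Y,w_{k+1})=(1-\lambda)z_k+\lambda N(z_k),\\ (Y_{k+1},U_{k+1})=\mathsf{UD}(\tilde Y,U_k).\end{cases} \tag{8}$$

The estimate replaces $\tilde Y$ in the state. Hence the decomposition of $Y_k$ is always known, and $N$ is always evaluated exactly. Let $z^*$ be the fixed point nearest to $z_0$, and let $D=\|z_0-z^*\|$.

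**Theorem 3.** *Let $\mathsf{UD}$ have variance factor $\nu$, let $0<\lambda<1/(1+\nu)$, and put $c=\lambda(1-(1+\nu)\lambda)$. Then:*

*(i) $z_k$ converges almost surely to a fixed point of $N$.*

*(ii) $\sum_{k\ge0}\mathbb E\|z_k-N(z_k)\|^2\le D^2/c$.*

*(iii) Suppose that $\mathrm{dist}(z,\mathrm{Fix}\,N)\le\gamma\|z-N(z)\|$ whenever $\|z-z^*\|\le\varrho$, where $\gamma\ge1$ and $0<\varrho\le\infty$. Then there is an event $\Omega$ of probability at least $1-D^2/\varrho^2$ such that, for all $k$,*
$$\mathbb E\big[\mathbf 1_\Omega\,\mathrm{dist}(z_k,\mathrm{Fix}\,N)^2\big]\le(1-c/\gamma^2)^kD^2 .$$

With exact decompositions the best constant is $c=1/4$. Here the choice $\lambda=1/(2+2\nu)$ gives $c=p/4$, with $p$ as in Algorithm 1. In this sense *one sweep is worth at least a fraction $1-1/e$ of an exact decomposition*. The theorem applies to any number of rounds, including a single rotation per iteration.

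Part (ii) gives a residual of order $1/\sqrt k$ at the best iterate. For nonexpansive maps the optimal order is $1/k$, attained by Halpern's iteration [Lie21, PR22]. The following scheme reaches it.

Fix $J\ge1$. Put $\mu_0=0$, $\mu_j=2^{j-J}$ for $1\le j\le J$, and $x_0=z_0$. In stage $j=1,\dots,J$, run $\lceil4(1+\nu)/\mu_j\rceil$ iterations of (8) from $x_{j-1}$ and its frame, with $\lambda=1/(1+\nu)$ and with $N$ replaced by

$$N_j(z)=\frac1{1+\mu_j}\Big(N(z)+\sum_{i=1}^j(\mu_i-\mu_{i-1})\,x_{i-1}\Big). \tag{9}$$

Call the result $x_j$.

**Theorem 4.** *This scheme performs $k\le5(1+\nu)2^J$ iterations in total, and*
$$\big(\mathbb E\|x_J-N(x_J)\|^2\big)^{1/2}\le5\cdot2^{-J}D\le\frac{25(1+\nu)D}k .$$

**Implications** ADMM for (1) is equivalent to Douglas–Rachford splitting [EB92]. This is the case $\mathcal H=\mathcal M$ and $\lambda=1/2$, with $N=(2\,\mathrm{prox}_{tG}-I)\circ(2\,\mathrm{prox}_{tF}-I)$. Here $G$ is closed and convex but need not be smooth. Iteration (8) reads

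$$\begin{cases}X_k=\mathrm{prox}_{tF}(Y_k)\quad\text{by (2)},\\ Z_k=\mathrm{prox}_{tG}(2X_k-Y_k),\\ (Y_{k+1},U_{k+1})=\mathsf{UD}(Y_k+Z_k-X_k,\,U_k).\end{cases}$$

Since $1/2<1/1.582$, one sweep per iteration gives convergence for every $t>0$, whenever a primal-dual solution exists.

For a semidefinite program, take $F$ to be the indicator function of $\mathbf S^n_+$, and let $G$ contain the objective and the affine constraints. Then $X_k$ and the dual slack $(X_k-Y_k)/t$ are exactly positive semidefinite and complementary. Their distances to the primal and dual affine constraints are at most $\|X_k-Z_k\|$ and $\|X_k-Z_k\|/t$. Since $Y_k-N(Y_k)=2(X_k-Z_k)$, the scheme of Theorem 4 brings $\|X-Z\|$ below $20D/k$ in root mean square using $k$ sweeps.

The primal-dual method of [CP11] for $F(X)+h(\mathcal AX)$ is covered as well. For step sizes with $\sigma\tau\|\mathcal A\|_{\rm op}^2<1$, it is firmly nonexpansive [HY12] for the squared norm
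$$\|X-\tau\mathcal A^*y\|^2+\big(\tfrac\tau\sigma\|y\|^2-\tau^2\|\mathcal A^*y\|^2\big),$$
and $Y=X-\tau\mathcal A^*y$ is the argument of $\mathrm{prox}_{\tau F}$. In the variables $(Y,y)$ it therefore fits (8) with $\lambda=1/2$.

## 5 Limitations

The count of one sweep is proved for random rounds. For a deterministic cyclic solver, Proposition 1 bounds the number of calls at a fixed relative tolerance, but not the number of sweeps in each call. Proposition 4 also concerns random rounds only. An iteration still costs as much as a constant number of matrix multiplications; what has been removed is the dependence of this cost on the accuracy. We have not analyzed floating-point errors or run experiments.

# Supplementary material

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Consider one round, with partition $\pi$ and transformation $Q$. Let $B=U^TWU$, and let $B_\pi$ be the block-diagonal part of $B$.

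The matrix $Q^TB_\pi Q$ is diagonal by the choice of $Q$. The matrix $Q^T(B-B_\pi)Q$ has zero diagonal blocks, since $Q$ is block diagonal. So the diagonal part of $Q^TBQ$ is $Q^TB_\pi Q$, and

$$P_{UQ}W=UQ\,(Q^TB_\pi Q)\,Q^TU^T=UB_\pi U^T. \tag{10}$$

Each diagonal entry of $B$ is kept in $B_\pi$, and each off-diagonal entry is kept with probability $\delta$. Therefore $\mathbb E[P_{UQ}W]=P_UW+\delta O_UW$, that is,
$$\mathbb E[O_{UQ}W]=(1-\delta)O_UW .$$
This holds for every frame $U$. Conditioning on the successive rounds gives (5).

Since $O_{U'}$ is an orthogonal projection, $\|O_{U'}W\|^2=\langle O_{U'}W,W\rangle$. Taking the inner product of (5) with $W$ therefore gives
$$\mathbb E\|O_{U'}W\|^2=(1-p)\|O_UW\|^2 .$$

Algorithm 1 applies the rounds to $W=P_UY+p^{-1}O_UY$, and returns $\hat Y=W-O_{U'}W$. As $O_UW=p^{-1}O_UY$, we get
$$\mathbb E\hat Y=W-\frac{1-p}p\,O_UY=Y$$
and
$$\mathbb E\|\hat Y-Y\|^2=\mathbb E\|O_{U'}W\|^2-\|\mathbb E\,O_{U'}W\|^2=\frac{(1-p)-(1-p)^2}{p^2}\|O_UY\|^2=\frac{1-p}p\|O_UY\|^2 .$$
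Finally, $s$ sweeps have $r\ge s/\delta$ rounds, so $1-p\le e^{-s}$. $\square$

The last two paragraphs used only the identity $\mathbb E[O_{U'}W]=(1-p)O_UW$. We say that a random change of frame has *strength* $p$ if it satisfies this identity for all $W$ and $U$. Any such procedure gives an unbiased diagonalization with $\nu=(1-p)/p$. When procedures are composed, the numbers $1-p$ multiply.

### A.2 Proof of Proposition 1

Start with $W=Y$ and repeat the following step. Update $U$ by calling the solver on $(W,U)$. With probability $1-q$, replace $W$ by $P_UW$ and return it with the frame $U$. Otherwise replace $W$ by $P_UW+q^{-1}O_UW$ and continue.

The number of calls is geometric with mean $1/(1-q)$. Let $W_j$ be the value of $W$ after $j$ steps, held constant after termination. Then $(W_j)$ is a martingale with $W_0=Y$.

Step $j$ is reached with probability $q^{j-1}$. Just after its call to the solver,
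$$\|O_UW\|\le\rho^jq^{-(j-1)}e_0,$$
where $e_0$ is the initial value of $\|O_UY\|$. The conditional variance of the step is $(q^{-1}-1)\|O_UW\|^2$. Hence
$$\sum_{j\ge1}\mathbb E\|W_j-W_{j-1}\|^2\le(1-q)\sum_{j\ge1}\Big(\frac{\rho^2}q\Big)^je_0^2=\frac{(1-q)\rho^2}{q-\rho^2}\,e_0^2 .$$
So $W_j$ converges in $L^2$ to the returned matrix, and (4) follows. $\square$

### A.3 Proof of Proposition 2

Fix an integer $b$ with $b^{\omega-2}>4$. For matrices of order $n_j=2b^j$ we construct a procedure of known strength $p_j\ge2/3$. For $j=0$, one rotation has strength $1$.

For $j\ge1$, repeat the following step $4b$ times. Draw a uniformly random partition $\pi$ into $b$ blocks of equal size. Apply the procedure of level $j-1$ to each diagonal block, and update the matrix and the frame by the resulting block-diagonal transformation $Q$.

Let $B$ be the current matrix. As in (10), the entries outside the blocks do not affect the new diagonal, so $P_QB=P_QB_\pi$. By induction,
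$$\mathbb E[P_QB\mid\pi]=P_IB+p_{j-1}O_IB_\pi .$$
Each pair shares a block with probability $\delta_j=(n_{j-1}-1)/(n_j-1)\ge1/(2b)$. One step therefore has strength $\delta_jp_{j-1}\ge1/(3b)$, and
$$p_j=1-(1-\delta_jp_{j-1})^{4b}\ge1-e^{-4/3}>2/3 .$$

The cost satisfies $T(n_j)\le4b^2\,T(n_j/b)+O(b\,n_j^\omega)$. Since $4b^2<b^\omega$, we have $T(n_j)=O(n_j^\omega)$.

For other orders, pad the matrix with zeros to the next $n_j$. Every rotation involving a padded index is then the identity, so the procedure restricts to the original indices. Running it twice gives strength at least $8/9$, and so $\nu\le1/8$. $\square$

### A.4 Proof of Proposition 3

We may assume $T\le n^2$ and start from $U=I$. Let $\mathcal U$ be the set of products of $T$ Givens rotations, with zero angles allowed. Since $\hat Y\in\mathcal D_{U'}$, condition (4) gives
$$\|Y\|^2=\mathbb E\langle\hat Y,P_{U'}Y\rangle\le\sqrt{1+\nu}\,\|Y\|\max_{V\in\mathcal U}\|P_VY\| .$$
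Thus $\|Y\|^2\le(1+\nu)\max_{V\in\mathcal U}\|P_VY\|^2$ for every $Y$.

Now let $Y$ be a standard Gaussian element of $\mathbf S^n$, so that $\mathbb E\|Y\|^2=n(n+1)/2$. Rounding all angles to multiples of $n^{-4}$ moves $V$ by at most $n^{-2}$ in operator norm, and changes $\|P_VY\|$ by at most $2n^{-2}\|Y\|$. There are at most $M=(4n^6)^T$ rounded products.

For each rounded product, $\|P_VY\|^2$ is a $\chi^2_n$ variable, and $\mathbb E\exp(\chi_n^2/4)=2^{n/2}$. By Jensen's inequality, the expected maximum of these variables is at most $4\log(M2^{n/2})$. It follows that
$$n(n+1)/2\le(1+\nu)\cdot O(T\log n+n),$$
which proves the claim. $\square$

## B Proofs for Section 4.1

### B.1 Proof of Theorem 2

**Notation** Put
$$B_k=1+\mu A_k,\qquad b_k=a_kt_k=B_{k-1}t_k^2=\frac{A_k}{\kappa L},\qquad g_k=\nabla G(V_k).$$
Let $\mathbb E_k$ denote expectation conditional on the first $k-1$ iterations. Define $\xi_k$ by $\hat Y_k=Z_{k-1}-t_k(g_k-\xi_k)$. Since $Z_{k-1}\in\mathcal D_{U_{k-1}}$, condition (4) gives

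$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k\|\xi_k\|^2\le\nu_k\|O_{U_{k-1}}g_k\|^2 . \tag{11}$$

Let $S_k=(\hat Y_k-Z_k)/t_k$. Then $S_k\in\partial F(Z_k)$, and $S_k\in\mathcal D_{U_k}$ by (2). Set
$$r_k=g_k+S_k,\qquad u_k=\nabla G(X_k)-g_k,\qquad w_k=g_k-\nabla G(X_{k-1}),\qquad s_k=r_k+u_k=S_k+\nabla G(X_k).$$
By construction,

$$Z_k-Z_{k-1}=t_k(\xi_k-r_k),\qquad A_k(X_k-V_k)=a_k(Z_k-Z_{k-1})=b_k(\xi_k-r_k). \tag{12}$$

Terms multiplied by $A_0=0$ are omitted below, and we set $b_0=0$.

**One iteration** Apply (3) to the pairs $(X_k,V_k)$, $(V_k,X_{k-1})$ and $(V_k,X^*)$, with weights $A_k$, $A_{k-1}$ and $a_k$. Drop the quadratic term for the last pair. Using $A_kX_k=A_{k-1}X_{k-1}+a_kZ_k$ and (12), the sum is

$$\begin{aligned}A_kG(X_k)-A_{k-1}G(X_{k-1})-a_kG(X^*)\le{}&a_k\langle g_k,Z_k-X^*\rangle+b_k\langle u_k,\xi_k-r_k\rangle\\&-\frac{\kappa b_k}2\|u_k\|^2-\frac{\kappa b_{k-1}}2\|w_k\|^2 .\end{aligned} \tag{13}$$

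Convexity of $F$, followed by strong convexity at $Z_k$, gives

$$A_kF(X_k)-A_{k-1}F(X_{k-1})-a_kF(X^*)\le a_k\langle S_k,Z_k-X^*\rangle-\frac{\mu a_k}2\|Z_k-X^*\|^2 . \tag{14}$$

By (12), $a_kr_k=a_k\xi_k-B_{k-1}(Z_k-Z_{k-1})$. Expanding, and using $2\langle\xi,\xi-r\rangle-\|\xi-r\|^2=\|\xi\|^2-\|r\|^2$, we obtain

$$\begin{aligned}a_k\langle r_k,Z_k-X^*\rangle={}&a_k\langle\xi_k,Z_{k-1}-X^*\rangle+\frac{b_k}2\big(\|\xi_k\|^2-\|r_k\|^2\big)\\&+\frac{B_{k-1}}2\big(\|Z_{k-1}-X^*\|^2-\|Z_k-X^*\|^2\big).\end{aligned} \tag{15}$$

Define
$$\Psi_k=A_k\big(H(X_k)-H(X^*)\big)+\frac{B_k}2\|Z_k-X^*\|^2 .$$
Add (13) and (14) and substitute (15). This yields
$$\begin{aligned}\Psi_k-\Psi_{k-1}\le{}&a_k\langle\xi_k,Z_{k-1}-X^*\rangle-\frac{\kappa b_{k-1}}2\|w_k\|^2\\&+\frac{b_k}2\Big[\|\xi_k\|^2-\|r_k\|^2+2\langle u_k,\xi_k-r_k\rangle-\kappa\|u_k\|^2\Big].\end{aligned}$$
The bracket equals
$$\|\xi_k\|^2+2\langle u_k,\xi_k\rangle-(\kappa-1)\|u_k\|^2-\|s_k\|^2,$$
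which is at most $\frac\kappa{\kappa-1}\|\xi_k\|^2-\|s_k\|^2$.

Put $\Phi_k=\Psi_k+\frac{b_k}2\|s_k\|^2$. Both $Z_{k-1}$ and $w_k$ are determined by the first $k-1$ iterations. So (11) gives

$$\mathbb E_k\Phi_k\le\Psi_{k-1}-\frac{\kappa b_{k-1}}2\|w_k\|^2+\frac{b_k}2\cdot\frac{\kappa\nu_k}{\kappa-1}\|O_{U_{k-1}}g_k\|^2 . \tag{16}$$

**Absorbing the variance** For $k=1$ we have $V_1=X_0$ and $b_1=(\kappa L)^{-2}$, so (16) says that $\mathbb E\Phi_1\le\Delta/2$.

For $k\ge2$, the subgradient $S_{k-1}$ lies in $\mathcal D_{U_{k-1}}$. Therefore
$$\|O_{U_{k-1}}g_k\|^2\le\|g_k+S_{k-1}\|^2=\|s_{k-1}+w_k\|^2\le\frac{\kappa+1}\kappa\big(\|s_{k-1}\|^2+\kappa\|w_k\|^2\big).$$
Since $b_{k-1}/b_k=1-\theta_k$, condition (6) reads $b_k\nu_k\frac{\kappa+1}{\kappa-1}\le b_{k-1}$. Substituting in (16),
$$\mathbb E_k\Phi_k\le\Psi_{k-1}+\frac{b_{k-1}}2\|s_{k-1}\|^2=\Phi_{k-1}.$$

Thus $(\Phi_k)_{k\ge1}$ is a nonnegative supermartingale, and it dominates $A_k(H(X_k)-H(X^*))$. The expected error is therefore at most $\Delta/(2A_k)$. By Ville's inequality, with probability at least $1-\eta$ the error is at most $\Delta/(2\eta A_k)$ for all $k$.

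**Growth of $A_k$** We have $A_1=1/(\kappa L)$ and
$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{a_k}{2\sqrt{A_k}}=\frac12\sqrt{\frac{1+\mu A_{k-1}}{\kappa L}} .$$
Keeping either term under the square root gives
$$A_k\ge\frac{(k+1)^2}{4\kappa L}\qquad\text{and}\qquad A_k\ge\frac1{\kappa L}\Big(1+\tfrac12\sqrt{\tfrac\mu{\kappa L}}\Big)^{2(k-1)} .$$
This proves (7) and the simultaneous bound.

**The number of sweeps** Let $\kappa=4$ and $\mu\le L/500$. Then
$$\theta_k^2=\frac{1+\mu A_{k-1}}{\kappa LA_k}\le\frac4{(k+1)^2}+0.0005 .$$
For $k\ge2$ this gives $\theta_k\le0.67$, so the right-hand side of (6) is at least $0.198$. For $k\ge100$ it gives $\theta_k\le0.03$, so the right-hand side is at least $0.582$. By Theorem 1, two sweeps suffice in the first case and one in the second. $\square$

### B.2 Proof of Proposition 4

Let $q=(1-\frac1{n-1})^{s(n-1)}\ge4^{-s}$ be the probability that the pair $\{1,2\}$ is not selected during an iteration. Put $\alpha=q/(4K)$ and $C=(e_1e_2^T+e_2e_1^T)/\sqrt2$. For a large number $M$, take
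$$X_0=M\,\mathrm{diag}(1,\dots,n),\qquad U_0=I,\qquad X^*=X_0+C,$$
$$G(X)=\frac\alpha2\|X-X^*\|^2+\frac{1-\alpha}2(X_{nn}-X^*_{nn})^2 .$$
Only the leading $2\times2$ block of the iterates changes. The second term of $G$ therefore vanishes along the run, and serves only to make $L=1$.

If $\{1,2\}$ is selected in an iteration, then $Y$ is diagonalized exactly and $P_UY=Y$. Otherwise the frame is unchanged and $P_UY=X_k+P_U(Y-X_k)$. By induction, all matrices in the first $K$ iterations stay within a distance of $X_0$ that is bounded independently of $M$. For large $M$ they are positive definite, so the proximal operator leaves them unchanged.

Each frame diagonalizes the current iterate. Hence $P_U\to P_I$ as $M\to\infty$, and $P_IC=0$. For each of the finitely many selection patterns, it follows that $X_k-X_0\to x_kC$ for scalars $x_k$ with $x_0=0$. The increments $v_k=x_k-x_{k-1}$ satisfy $v_0=0$ and
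$$v_{k+1}=\begin{cases}(1-\alpha)\frac{k-1}{k+2}\,v_k+\alpha(1-x_k)&\text{if }\{1,2\}\text{ is selected},\\0&\text{otherwise.}\end{cases}$$

Let $\ell_k$ be the number of consecutive iterations, ending with the one that produces $X_k$, in which $\{1,2\}$ is selected. Then $\mathbb E\ell_k\le1/q$. By Markov's inequality, the event $\alpha\sum_{k\le K}\ell_k\le1/2$ has probability at least $1/2$. On this event, induction gives $0\le v_k\le\alpha\ell_k$ and $0\le x_k\le1/2$ for all $k\le K$.

The limit of the expected error as $M\to\infty$ is therefore at least $\frac12\cdot\frac\alpha8=\frac q{64K}$. Taking $M$ large enough completes the proof. $\square$

## C Proofs for Section 4.2

Write $R(z)=z-N(z)$, and let $\mathbb E_k$ now denote expectation conditional on the history up to $z_k$. Since $Y_k\in\mathcal D_{U_k}$,
$$\|O_{U_k}\tilde Y\|\le\|\tilde Y-Y_k\|\le\lambda\|R(z_k)\| .$$
By (4), for every point $v$ determined by the history,

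$$\begin{aligned}\mathbb E_k\|z_{k+1}-v\|^2&\le\|(1-\lambda)z_k+\lambda N(z_k)-v\|^2+\nu\lambda^2\|R(z_k)\|^2\\&=(1-\lambda)\|z_k-v\|^2+\lambda\|N(z_k)-v\|^2-c\,\|R(z_k)\|^2,\end{aligned} \tag{17}$$

where $c=\lambda(1-(1+\nu)\lambda)$.

### C.1 Proof of Theorem 3

For $v\in\mathrm{Fix}\,N$, nonexpansiveness and (17) give

$$\mathbb E_k\|z_{k+1}-v\|^2\le\|z_k-v\|^2-c\,\|R(z_k)\|^2 . \tag{18}$$

Summing with $v=z^*$ proves (ii). In particular $R(z_k)\to0$ almost surely.

For (i), take a countable dense subset of $\mathrm{Fix}\,N$. By (18), almost surely $\|z_k-v\|$ converges for every $v$ in this subset. Then $(z_k)$ is bounded and has a cluster point $\bar z$, which is a fixed point since $R(z_k)\to0$. For each $v$ in the subset, $\lim_k\|z_k-v\|=\|\bar z-v\|$. Hence $\limsup_k\|z_k-\bar z\|\le2\|\bar z-v\|$, and the right-hand side can be made arbitrarily small.

For (iii), let $\Omega_k$ be the event that $\|z_j-z^*\|\le\varrho$ for all $j\le k$, and let $\Omega=\bigcap_k\Omega_k$. By (18) and Ville's inequality, $\mathbb P(\Omega)\ge1-D^2/\varrho^2$. Put $d_k=\mathrm{dist}(z_k,\mathrm{Fix}\,N)$. Applying (18) with $v$ the fixed point nearest to $z_k$ gives
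$$\mathbb E[\mathbf 1_{\Omega_{k+1}}d_{k+1}^2]\le\mathbb E[\mathbf 1_{\Omega_k}d_{k+1}^2]\le(1-c/\gamma^2)\,\mathbb E[\mathbf 1_{\Omega_k}d_k^2].$$
Iterating this inequality proves (iii). $\square$

### C.2 Proof of Theorem 4

The number of iterations is at most $\sum_{j=1}^J\big(4(1+\nu)2^{J-j}+1\big)\le5(1+\nu)2^J$.

For a random vector $x$, write $|x|=(\mathbb E\|x\|^2)^{1/2}$. The map $N_j$ is a contraction with factor $1/(1+\mu_j)$. Let $x_j^*$ be its fixed point, which is determined before stage $j$ begins, and let $x_0^*=z^*$.

In stage $j$ we have $c=0$. By (17) applied to $N_j$, each iteration multiplies the expected squared distance to $x_j^*$ by at most
$$1-\lambda\big(1-(1+\mu_j)^{-2}\big)\le1-\tfrac34\lambda\mu_j,$$
where we used $\mu_j\le1$. The stage has at least $4/(\lambda\mu_j)$ iterations, and $e^{-3}<1/16$. Therefore

$$|x_j-x_j^*|\le\tfrac14|x_{j-1}-x_j^*| . \tag{19}$$

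Put $\beta_i=\mu_i-\mu_{i-1}$ and $R_j(z)=R(z)+\sum_{i\le j}\beta_i(z-x_{i-1})$, with $R_0=R$. Each $R_j$ is monotone and vanishes at $x_j^*$. Since $R_{j-1}(x_j^*)=\beta_j(x_{j-1}-x_j^*)$, monotonicity of $R_{j-1}$ gives $\langle x_{j-1}-x_j^*,\,x_j^*-x_{j-1}^*\rangle\ge0$. Hence

$$\|x_{j-1}-x_j^*\|^2+\|x_j^*-x_{j-1}^*\|^2\le\|x_{j-1}-x_{j-1}^*\|^2 . \tag{20}$$

By (19) and (20), $|x_j-x_j^*|\le4^{-j}D$ for all $j$. Using (20) again,
$$|x_J^*-x_{j-1}|\le|x_j^*-x_{j-1}|+\sum_{i=j+1}^J|x_i^*-x_{i-1}^*|\le\tfrac43\,4^{1-j}D .$$

Now $R(x_J^*)=-\sum_j\beta_j(x_J^*-x_{j-1})$, with $\beta_1=\mu_1$ and $\beta_j=2^{j-2}\mu_1$ for $j\ge2$. So
$$|R(x_J^*)|\le\tfrac43\mu_1D\Big(1+\sum_{j\ge2}2^{-j}\Big)=2\mu_1D=4\cdot2^{-J}D .$$
Finally $R$ is $2$-Lipschitz, and thus
$$|R(x_J)|\le4\cdot2^{-J}D+2\cdot4^{-J}D\le5\cdot2^{-J}D .\qquad\square$$
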